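\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Safe Screening for $\ell_0$-Regression without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the safe screening rules of Atamt\"urk and G\'omez for $\ell_0$-regularized and cardinality-constrained regression. Linearizing the loss at an optimal solution of the perspective relaxation makes the objective separable and leaves its minimum unchanged. Each rule then follows by dropping, adding or swapping one feature. The proof is self-contained, uses no conjugate function, dual problem or minimax theorem, and yields the rules at full strength.
\end{abstract}

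\maketitle

\section{Introduction}\label{sec:intro}

Two standard models for fitting a sparse linear predictor to data $A\in\R^{m\times n}$ and $y\in\R^m$ are
\begin{align}
&\min_{x\in\R^n}\ \|y-Ax\|_2^2+\frac1\gamma\|x\|_2^2+\mu\|x\|_0,
\label{eq:reg}\tag{REG}\\
&\min_{x\in\R^n}\ \|y-Ax\|_2^2+\frac1\gamma\|x\|_2^2\quad\text{s.t. }\|x\|_0\le k,
\label{eq:card}\tag{CARD}
\end{align}
with parameters $\gamma>0$, $\mu\ge0$ and an integer $1\le k<n$. Exact methods search over the possible supports of $x$, so it pays to decide as many features as possible before the search starts. A test that does so without losing any optimal solution is called a \emph{safe screening rule}.

\citet{elghaoui} introduce such rules for the lasso. \citet{ag} obtain rules for \eqref{eq:reg} and \eqref{eq:card} from the Fenchel dual of the perspective relaxation. Their derivation has been carried over to logistic regression \citep{deza}, Poisson regression \citep{kurihara}, cuts on several indicator variables \citep{tan} and portfolio optimization \citep{wada}. Related tests come from the duals of branch-and-bound node relaxations \citep{guyard} and of semidefinite relaxations \citep{hou}. Each of these derivations passes through a dual problem.

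In integer programming, tests of this kind are known as reduced-cost fixing \citep{crowder}. \citet{hendrych} give a gradient-based version for differentiable convex objectives. It does not apply directly here, as the perspective objective is not differentiable where an indicator variable vanishes.

\subsection*{Contributions and outline}
We prove the two main results of \citet[Propositions 1 and 2]{ag} by an exchange argument in the original variables. The rules are theirs, and only the proof is our contribution. Its one lemma is a case of the classical optimality condition for the sum of a smooth and a nonsmooth convex function \citep[Chapter II, Proposition 2.2]{ekeland}; we include the usual proof, which takes one chain of inequalities. Variational inequalities have been used for screening before, by \citet{liu}, who apply them to the dual of the lasso.

Section~\ref{sec:form} sets up the formulations. Section~\ref{sec:rules} states the rules, compares the ways of deriving them, and gives the proof. Section~\ref{sec:conc} concludes.

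\section{Formulations \& perspective relaxations}\label{sec:form}

For $x\in\R^n$ and $z\in[0,1]^n$, let
\[
F(x,z)=\|y-Ax\|_2^2+\frac1\gamma\sum_{i=1}^n\frac{x_i^2}{z_i}+\mu\sum_{i=1}^n z_i,
\]
where $x_i^2/0$ means $0$ for $x_i=0$ and $+\infty$ otherwise. \emph{For the cardinality-constrained model we always take $\mu=0$.} Only points with $F(x,z)<\infty$ count as feasible, so $z_i=0$ forces $x_i=0$. The mixed-integer formulations of \eqref{eq:reg} and \eqref{eq:card} are
\begin{align}
\zeta_R&=\min\big\{F(x,z): z\in\{0,1\}^n\big\},
\label{eq:mipr}\tag{MIPR}\\
\zeta_C&=\min\big\{F(x,z): z\in\{0,1\}^n,\ \textstyle\sum_i z_i\le k\big\},
\label{eq:mipc}\tag{MIPC}
\end{align}
and feature $i$ is \emph{selected} if $z_i=1$. Their perspective relaxations \citep{frangioni,akturk,gunluk} are
\begin{align}
\zeta_{CR}&=\min\big\{F(x,z): z\in[0,1]^n\big\},
\label{eq:cr}\tag{CR}\\
\zeta_{CC}&=\min\big\{F(x,z): z\in[0,1]^n,\ \textstyle\sum_i z_i\le k\big\}.
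\label{eq:cc}\tag{CC}
\end{align}
Recall why $x_i^2/z_i$ is jointly convex. It is positively homogeneous, and it is subadditive because $(u+v)^2/(r+s)\le u^2/r+v^2/s$. This is the Cauchy--Schwarz inequality for $r,s>0$, and it is immediate if $r=0$ or $s=0$.

\section{The screening rules for (REG) \& (CARD)}\label{sec:rules}

Let $(x^*,z^*)$ be any optimal solution of the relaxation at hand, \eqref{eq:cr} or \eqref{eq:cc}. With $A_i$ the $i$-th column of $A$, define
\[
a_i=A_i'(y-Ax^*),\qquad \delta_i=a_i^2,\qquad i=1,\dots,n,
\]
and let $\delta_{[1]}\ge\dots\ge\delta_{[n]}$ be the entries of $\delta$ in sorted order.

\begin{proposition}[Atamt\"urk and G\'omez; rules for \ref{eq:reg}]\label{prop:reg}
If $\bar\zeta\ge\zeta_R$, then for every optimal solution $(x,z)$ of \eqref{eq:mipr} and every $i$,
\[
z_i=\begin{cases}
0,&\text{if }\ \zeta_{CR}+\mu-\gamma\delta_i>\bar\zeta,\\
1,&\text{if }\ \zeta_{CR}-\mu+\gamma\delta_i>\bar\zeta.
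\end{cases}
\]
\end{proposition}

\begin{proposition}[Atamt\"urk and G\'omez; rules for \ref{eq:card}]\label{prop:card}
If $\bar\zeta\ge\zeta_C$, then for every optimal solution $(x,z)$ of \eqref{eq:mipc} and every $i$,
\[
z_i=\begin{cases}
0,&\text{if }\ \delta_i\le\delta_{[k+1]}\ \text{ and }\ \zeta_{CC}-\gamma(\delta_i-\delta_{[k]})>\bar\zeta,\\
1,&\text{if }\ \delta_i\ge\delta_{[k]}\ \text{ and }\ \zeta_{CC}+\gamma(\delta_i-\delta_{[k+1]})>\bar\zeta.
\end{cases}
\]
\end{proposition}

No assumption is made on the rank of $A$, on uniqueness of solutions, or on ties in $\delta$. The proof is in \S\ref{sec:proof} and does not depend on \S\ref{sec:compare}, which explains what it saves.

\subsection{Comparison with earlier derivations}\label{sec:compare}

\subsubsection*{Dualizing the perspective terms}
The derivation of \citet{ag} has four steps. It computes the conjugate of $x_i^2/z_i$, which turns the relaxation into a min--max problem. It exchanges the minimum and the maximum. It identifies the dual optimum as $2\gamma a$. Finally, it solves the inner problem with and without $z_i$ fixed. The second and third steps rest on a strong duality theorem with dual attainment, as \citet[\S\S3.3--3.4]{wada} make explicit. Below, Lemma~\ref{lem:lin} and one completed square replace the first three steps and that theorem. An exchange of at most two features replaces the fourth.

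\subsubsection*{Dualizing the loss}
Weak duality gives safe tests from any dual point, as in \citet{guyard}. This is an advantage when the relaxation is solved inexactly. Those tests, however, involve a dual objective value. To obtain the propositions, one must still prove that this value equals $\zeta_{CR}$ or $\zeta_{CC}$ at the dual point defined by $x^*$.

\subsubsection*{Eliminating the coefficients}
One could also minimize over $x$ first \citep{pilanci,bertsimas} and apply gradient-based fixing to $y'(I+\gamma A\operatorname{Diag}(z)A')^{-1}y+\mu\sum_i z_i$. This requires deriving that formula, showing that it is convex, differentiating it and expressing the gradient through $y-Ax^*$, all before a first-order optimality argument can start. We apply the first-order argument to $F$ directly.

\subsection{Proof of the screening rules}\label{sec:proof}

Write $\zeta=F(x^*,z^*)$, which is $\zeta_{CR}$ or $\zeta_{CC}$. Replacing the loss in $F$ by its tangent at $x^*$ gives
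\begin{equation}\label{eq:L}
\begin{split}
L(x,z)&:=F(x,z)-\|A(x-x^*)\|_2^2\\
&\phantom{:}=\|y\|_2^2-\|Ax^*\|_2^2+\sum_{i=1}^n\Big(\frac{x_i^2}{\gamma z_i}-2a_ix_i+\mu z_i\Big).
\end{split}
\end{equation}
The first line shows that $L\le F$ and $L(x^*,z^*)=\zeta$. The second, obtained by expanding the two squared norms, shows that $L$ is convex and separable.

\begin{lemma}\label{lem:lin}
Every feasible point $(x,z)$ of the relaxation satisfies $L(x,z)\ge\zeta$.
\end{lemma}

\begin{proof}
For $0<t<1$, the point $(x^t,z^t)=(1-t)(x^*,z^*)+t(x,z)$ is feasible. With $q=\|A(x-x^*)\|_2^2$, optimality of $(x^*,z^*)$ and convexity of $L$ give
\[
\zeta\le F(x^t,z^t)=L(x^t,z^t)+t^2q\le(1-t)\zeta+tL(x,z)+t^2q.
\]
Hence $\zeta\le L(x,z)+tq$. Let $t\to0$.
\end{proof}

The $i$-th summand in \eqref{eq:L} is $0$ at $(x_i,z_i)=(0,0)$, and for $z_i=1$ it equals
\[
\mu-\gamma\delta_i+(x_i-\gamma a_i)^2/\gamma.
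\]
So we can read off the change $\Delta L$ (new value minus old) under two moves:
\begin{itemize}
\item \emph{Drop} a selected feature $i$: set $(x_i,z_i)=(0,0)$. Then $\Delta L\le\gamma\delta_i-\mu$.
\item \emph{Add} an unselected feature $i$: set $(x_i,z_i)=(\gamma a_i,1)$. Then $\Delta L=\mu-\gamma\delta_i$.
\end{itemize}
Both proofs start at an optimal mixed-integer solution, where $L\le F\le\bar\zeta$, and move to a feasible point, where $L\ge\zeta$ by Lemma~\ref{lem:lin}.

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
If $z_i=1$, dropping $i$ gives $\zeta_{CR}\le\bar\zeta+\gamma\delta_i-\mu$. If $z_i=0$, adding $i$ gives $\zeta_{CR}\le\bar\zeta+\mu-\gamma\delta_i$. These implications are the contrapositives of the two rules.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:card}]
Here $\mu=0$. If $z_i=1$, drop $i$. Fewer than $k$ features remain selected, so some $j$ with $\delta_j\ge\delta_{[k]}$ is now unselected; add it. The resulting point is feasible, so
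\[
\zeta_{CC}\le\bar\zeta+\gamma\delta_i-\gamma\delta_{[k]},
\]
and the condition of the first rule fails.

If $z_i=0$, add $i$. If $k+1$ features are now selected, one of them has $\delta_j\le\delta_{[k+1]}$; drop it. Otherwise do nothing more. In either case this second step raises $L$ by at most $\gamma\delta_{[k+1]}$, as $\delta_{[k+1]}\ge0$, and ends at a feasible point. So
\[
\zeta_{CC}\le\bar\zeta-\gamma\delta_i+\gamma\delta_{[k+1]},
\]
and the condition of the second rule fails.
\end{proof}

\begin{remark}
The argument applies with any differentiable convex loss $f:\R^n\to\R$ in place of $\|y-Ax\|_2^2$, such as the logistic loss treated by \citet{deza}. Put $a=-\frac12\nabla f(x^*)$ and $L=F-D$, where
\[
D(x)=f(x)-f(x^*)-\nabla f(x^*)'(x-x^*)\ge0.
\]
Only the constant changes in the second line of \eqref{eq:L}, and $D(x^t)=o(t)$ takes the place of $t^2q$ in the proof of Lemma~\ref{lem:lin}.
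\end{remark}

\begin{remark}
Dropping all selected features and then adding $k$ features with the largest $\delta_j$ shows that every optimal solution of \eqref{eq:mipc} satisfies
\[
\sum_{j=1}^k\delta_{[j]}-\sum_{i=1}^n\delta_iz_i\le\frac{\bar\zeta-\zeta_{CC}}{\gamma}.
\]
The screening cuts of \citet[Theorem 1]{tan} exclude patterns of $z$ that force a violation of this inequality.
\end{remark}

\section{Conclusion}\label{sec:conc}

The screening rules for $\ell_0$-regression rest on two facts about the linearized objective $L$. It is at most $\bar\zeta$ at an optimal mixed-integer solution, and it is at least $\zeta$ at every feasible point. No feasible exchange from an optimal solution can therefore lower $L$ by more than the gap $\bar\zeta-\zeta$. The four rules are this statement for a drop, an addition and two swaps.

\end{document}
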